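# A Sharp Threshold for Near-Linear-Time Density-Based Clustering in High Dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

Approximate DBSCAN takes linear time in any fixed dimension. In high dimensions, the known algorithms are polynomially slower, and their runtime climbs to quadratic as the parameter MinPts grows. We show that a large MinPts in fact makes the problem easier, and we locate the approximation factor at which near-linear time becomes possible: $c_*=\sqrt{2+\sqrt2}\approx1.848$. For every $c>c_*$, we compute a $c$-approximate DBSCAN clustering of any $n$ points in $\mathbb R^d$ in time $\tilde O(dn^2/\mathrm{MinPts})$, without relaxing MinPts. For every $c<c_*$, an almost-linear runtime at $\mathrm{MinPts}=n/2$ would give an almost-linear-time constant-factor approximation for bichromatic closest pair. We also obtain time $\tilde O(dn)$ whenever $\mathrm{MinPts}\ge n^\mu$ and $c\ge4/\sqrt\mu$. Both algorithms extend to HDBSCAN. For memory, the threshold is unconditional: when MinPts is a constant fraction of $n$, multi-pass streaming takes space $\tilde\Theta(n)$ below $c_*$, $\tilde\Theta(\sqrt n)$ between $c_*$ and $\sqrt5$, and polylogarithmic space above $\sqrt5$.

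## 1 Introduction

We study the cost of *density-based clustering* in high-dimensional Euclidean space. The standard formulation is DBSCAN (Ester et al., 1996). A point is a *core point* if at least $m=\mathrm{MinPts}$ of the $n$ input points lie within distance $\varepsilon$ of it. Clusters are formed by chaining together core points at distance at most $\varepsilon$. Following this definition directly takes quadratic time.

Gan & Tao (2017) proposed accepting any clustering that lies between the DBSCAN clusterings at two radii a factor $c$ apart. This *$c$-approximate* problem can be solved in linear time, but with a constant that is exponential in the dimension. Okkels et al. (2025) removed the exponential dependence using locality-sensitive hashing (LSH), under an assumption on the data. Anonymous (n.d.) then removed the assumption. Their algorithm LSH-DBSCAN runs in time

$$\tilde O(d\,n^{1+\rho}m^{1-\rho}),\qquad \rho=\frac1{2c^2-1}+o(1).$$

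They also proved that, under SETH, the exponent must tend to 2 as $c$ tends to 1.

This bound is polynomially above linear for every constant $c$, and it is quadratic when $m=\Theta(n)$. Yet the statistical theory of DBSCAN obtains its best rates with $m$ polynomial in $n$ (Jiang, 2017). Sampling does not directly help, because it cannot distinguish $m$ neighbors from $m-1$. This raises the following question:

*When can approximate* DBSCAN *be solved in near-linear time in high dimensions?*

**Our Contributions.** We give algorithms whose runtime *decreases* with $m$. To our knowledge, they are the first to achieve near-linear time and a constant approximation factor on arbitrary high-dimensional inputs. Our main result identifies the best such factor,

$$c_*=\sqrt{2+\sqrt2}\approx1.848 .$$

**Theorem 1.1** (informal; see Theorems 3.1 and 3.3). *For every $c>c_*$, $c$-approximate* DBSCAN *can be solved in time $\tilde O(dn^2/m)$, which is near-linear for $m=\Omega(n)$. For every $c<c_*$, the case $m=n/2$ is at least as hard as approximating bichromatic closest pair within some constant factor.*

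The triangle inequality alone gives factor 3 in this time. Our improvement rests on the observation that points lying between the two radii need not be counted accurately. We show that above $c_*$, Euclidean geometry supplies many such points wherever counting would otherwise be expensive.

With a larger constant factor, near-linear time extends to every polynomial value of $m$.

**Theorem 1.2** (informal; see Theorem 3.2). *For $c>\sqrt5$, $c$-approximate* DBSCAN *can be solved in time $\tilde O(dn)$ whenever $m\ge n^\mu$ for a constant $\mu>16(c^2-1)/(c^2+3)^2$.*

For example, $c=5$ suffices for $m\ge\sqrt n$, and $c=9$ suffices for $m\ge n^{0.19}$. Both algorithms yield approximate HDBSCAN hierarchies at a logarithmic extra cost.

The hardness in Theorem 1.1 is conditional, but the same constant is an unconditional threshold for memory.

**Theorem 1.3** (informal; see Theorem 3.4). *For $m=n/2$, the memory needed for $c$-approximate* DBSCAN *with polylogarithmically many passes is $\tilde\Theta(n)$ for $c<c_*$, $\tilde\Theta(\sqrt n)$ for $c_*<c<\sqrt5$, and $\tilde O(1)$ for $c>\sqrt5$.*

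These results are theoretical. The hidden constants are large, and we do not settle the boundary values $c=c_*$ and $c=\sqrt5$.

**Related Work.** DBSCAN++ (Jang & Jiang, 2019) evaluates densities on a subsample and has statistical guarantees. Mo et al. (2024) give fast and streaming algorithms when the non-outliers have low doubling dimension. Har-Peled & Kumar (2012) approximate $m$-th nearest neighbor distances from a summary of $\tilde O(n/m)$ points, with fast algorithms in fixed dimension. Filtser et al. (2025) approximate $k$-center within a constant in near-linear time for $k=n^{1-\Omega(1)}$, a result similar in spirit to Theorem 1.2.

Identifying core points is a form of approximate range counting (Arya & Mount, 2000). In high dimensions, LSH pays for every point in the range (Ahle et al., 2017), while Kalavas & Psarros (2026) pay for the points between the two radii.

We borrow several tools. Passing to a pseudorandom subset by shrinking an enclosing ball comes from data-dependent hashing (Andoni & Razenshteyn, 2015). Andoni et al. (2026) use a related regularity argument near the factor at which approximating the diameter becomes easy (Goel et al., 2001). The hashing exponent in Lemma A.1 is due to Andoni et al. (2017) and Christiani (2017). Exploiting ranges with small symmetric difference goes back to Chazelle & Welzl (1989).

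**Organization of the Paper.** Section 2 fixes notation. Section 3 states the results formally and describes the algorithms. All proofs are in Appendix A.

## 2 Preliminaries

The dataset $P$ consists of $n$ points of $\mathbb R^d$, with repetitions allowed, and $B(x,r)$ denotes a closed ball. The factor $c$ is a constant. The notation $\tilde O$ hides powers of $\log n$ and constants depending on the fixed parameters.

*With high probability* (w.h.p.) means with probability $1-n^{-b}$ for any desired constant $b$. Runtimes are expectations in the real RAM. A run that exceeds $dn^3$ steps switches to the exact quadratic algorithm, so failure events do not affect these expectations.

### 2.1 Preliminaries on DBSCAN and HDBSCAN

We use the definitions of Anonymous (n.d.).

**Definition 2.1** (DBSCAN). A point $p\in P$ is *$\varepsilon$-core* if $|P\cap B(p,\varepsilon)|\ge m$. Join two $\varepsilon$-core points when their distance is at most $\varepsilon$. The clustering $\mathcal D_\varepsilon$ consists of the components of this graph. All other points are *noise*.

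**Definition 2.2** (Approximation). Write $\mathcal C\preceq\mathcal C'$ if each cluster of $\mathcal C$ lies inside a cluster of $\mathcal C'$. A clustering $\mathcal C$ is *$c$-approximate* at radius $\varepsilon$ if $\mathcal D_{\varepsilon/c}\preceq\mathcal C\preceq\mathcal D_\varepsilon$. A *$c$-approximate* HDBSCAN *hierarchy* is a $\preceq$-chain that contains such a clustering for every $\varepsilon>0$.

We rescale so that the two radii are $1$ and $c$.

### 2.2 Preliminaries on Counting

**Definition 2.3** (Valid count). The *neighbors* and the *annulus* of a point $q$ in a set $X$ are

$$N_X(q)=\{x\in X:\|x-q\|\le1\},\qquad A_X(q)=\{x\in X:1<\|x-q\|\le c\}.$$

A *valid count* for $q$ in $X$ is any real number between $|N_X(q)|$ and $|N_X(q)|+|A_X(q)|$.

Valid counts add over disjoint sets. Comparing a valid count in $P$ with $m$ accepts every 1-core point and accepts only $c$-core points.

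**Fact 2.1** (Chernoff bound). *Fix $\xi\in(0,1)$ and let $u\ge1$. Keep each point of $P$ independently with probability $\pi=\min\{1,K\log n/u\}$, for a large constant $K$. For any fixed $Y\subseteq P$, the number of kept points of $Y$, divided by $\pi$, is w.h.p. within $\xi(|Y|+u)$ of $|Y|$.*

We call this *sampling at resolution $u$*. Unless stated otherwise, $\xi=1/10$.

**Definition 2.4** (Regular set). A set $S$ is *$\delta$-regular about $z$* if $\mathbb E_{q\in S}\langle q-z,w\rangle^2\le\delta$ for every unit vector $w$.

### 2.3 Preliminaries on Hashing

**Definition 2.5** (Cover). Let $G$ and $X$ be point sets. An *$(r,r')$-cover of cost $L$* is a random family of buckets, each holding some points of $G$ and some points of $X$, with the following properties for pairs in $G\times X$.

- W.h.p., every pair at distance at most $r$ shares a bucket.
- Every pair shares $O(\log n)$ buckets.
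- In expectation, $\tilde O(L)$ pairs at distance more than $r'$ share a bucket.
- In expectation, the buckets have total size $\tilde O(L)$ and are built in time $\tilde O(dL)$.

**Fact 2.2** (Rahimi & Recht (2007)). *Fix $\lambda,\zeta>0$. In time $\tilde O(dn)$, one can map $O(n)$ points to unit vectors $\phi(x)\in\mathbb R^{O(\log n)}$ so that w.h.p. all pairs satisfy $|\langle\phi(x),\phi(y)\rangle-e^{-\lambda\|x-y\|^2}|\le\zeta$.*

## 3 Near-Linear Algorithms for DBSCAN and HDBSCAN

**Theorem 3.1.** *Fix $c>c_*$. For every dataset and every $m\le n$, a $c$-approximate* DBSCAN *clustering can be computed w.h.p. in time $\tilde O(dn^2/m)$.*

**Theorem 3.2.** *Fix $c>\sqrt5$ and $\sigma>16(c^2-1)/(c^2+3)^2$. For every dataset and every $m\le n$, a $c$-approximate* DBSCAN *clustering can be computed w.h.p. in time $\tilde O(dn+dn^{1+\sigma}/m)$.*

**Corollary 3.1.** *Given a bound $\Delta\ge2$ on the ratio of the largest to the smallest nonzero distance, both theorems hold for $c$-approximate* HDBSCAN*, with runtimes multiplied by $O(\log\Delta)$.*

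### 3.1 The Dense-DBSCAN Algorithm

**Algorithm overview.** Dense-DBSCAN (Algorithm 1) covers the 1-core points by $\tilde O(n/m)$ unit balls and spends near-linear time on each ball.

1. **Core point identification.** We compute valid counts for all points in the ball (Algorithm 2).
2. **Cluster formation.** We split the accepted points of each ball into at most two connected *stars*. A small convex program tests whether two stars must be merged.

---

**Algorithm 1** Dense-DBSCAN

1. Sample a set $\Lambda\subseteq P$ of *anchors* at resolution $m$.
2. Assign each point to an anchor within distance 1, if there is one. This forms groups $Q_a$, $a\in\Lambda$.
3. Run Count$(Q_a,P)$ on each group. Mark the points whose count is at least $m$.
4. In each group, choose a maximal set of marked *hubs* at pairwise distance more than $c$. Attach each marked point to a hub of its group within distance $c$, forming stars.
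5. Merge two stars whenever the test of Lemma A.8 finds a pair at distance at most $c$.
6. Return the merged stars. Unmarked points are noise.

---

The counting step repeatedly extracts a large subset $S$ that is regular about some center $z$. For a fixed nearby point $x$, most $q\in S$ then satisfy $\|q-x\|^2\approx\|q-z\|^2+\|x-z\|^2$. There are two cases.

If $S$ is *tight*, meaning that its radius is at most about $1/\sqrt2$, then only points within $1+1/\sqrt2$ of $z$ can be neighbors. Their typical squared distance from $S$ is at most about

$$\left(\tfrac1{\sqrt2}\right)^2+\left(1+\tfrac1{\sqrt2}\right)^2=2+\sqrt2=c_*^2 .$$

In this case, a valid count can be read off from the distances to $z$.

If $S$ is *loose*, meaning that its points lie farther from $z$, then most pairs of $S$ are in each other's annulus. We can therefore afford an additive error proportional to $|S|$. The tight case also implies that the neighborhoods of $S$, restricted to points far from $z$, fall into $\tilde O(\sqrt n)$ approximate types. That is few enough to count one representative of each type exactly by hashing.

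---

**Algorithm 2** Count$(Q,X)$, for $Q\subseteq X$ contained in a unit ball

While $Q$ is nonempty:

1. Find a tight or loose set $S$ containing a constant fraction of $Q$ (Lemma A.3).
2. By distance from its center, split $X$ into an inner part $I$, a shell $W$ and an outer part $O$. If $S$ is loose, split $X\setminus S$ instead.
3. If $S$ is tight, propose the count $|I|+|W|/2$ for each $q\in S$.
4. If $S$ is loose, propose $|I|+|W|/2+|S|/2+F(q)$, where $F$ estimates the count in $O$ (Lemma A.6).
5. Draw $O(\log n)$ random points of $W$. If $W$ is empty or at least $3/4$ of them lie in the annulus of $q$, accept the proposal for $q$ and remove $q$ from $Q$.

---

### 3.2 A Faster Algorithm above $\sqrt5$

**Algorithm overview.** Algorithm 1 reads all of $P$ for every group. To prove Theorem 3.2, we instead use hashing to collect up to $O(m)$ points near the centroid of each group. If the list fills up, then a constant fraction of the group is $c$-core; this is where $c^2>1^2+2^2$ is used. Otherwise, the list contains all neighbors of a constant fraction of the group, and we run Count on the list alone.

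### 3.3 Matching Lower Bounds

In the *$K$-approximate bichromatic closest pair* problem ($K$-BCP), we are given two sets of $N$ points in $\mathbb R^d$. We must decide whether the distance between the sets is at most 1 or more than $K$. Hashing solves this in time $dN^{1+O(1/K^2)+o(1)}$. No algorithm with runtime $dN^{1+o(1)}$ is known for any constant $K$, although we do not know how to rule one out under SETH.

**Theorem 3.3.** *Suppose that $c$-approximate* DBSCAN *can be solved in time $dn^{1+o(1)}$ in either of the following cases:*

*(a) $c<c_*$ and $m=\lfloor n/2\rfloor$;*

*(b) $c$ is any constant and $m=m(n)=n^{o(1)}$.*

*Then $K$-BCP can be solved in randomized time $dN^{1+o(1)}$ for some constant $K$.*

A *streaming algorithm* reads $P$ several times in a fixed order. During the last pass, it outputs the label of each point as that point is read. A *word* is an input point or an $O(\log n)$-bit integer.

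**Theorem 3.4.** *Let $m=\Omega(n)$ and $m\le n/2$. The following hold for randomized streaming algorithms for $c$-approximate* DBSCAN.

*(a) For $c<c_*$, every $p$-pass algorithm needs $\Omega(n/p)$ bits.*

*(b) For $c_*<c<\sqrt5$, every $p$-pass algorithm needs $\Omega(\sqrt n/p)$ bits, and $\tilde O(\sqrt n)$ words suffice with $O(\log n)$ passes.*

*(c) For $c>\sqrt5$, $\tilde O(1)$ words suffice with $O(\log n)$ passes.*

*The lower bounds hold in dimension $O(\log n)$ with $O(\log n)$-bit coordinates.*

## References

- T. Ahle, M. Aumüller, R. Pagh. Parameter-free locality sensitive hashing for spherical range reporting. *SODA*, 2017.
- A. Andoni, S. Jiang, S. Zharkov. Approximate orthogonal vectors and diameter via regularity lemma. *STOC*, 2026.
- A. Andoni, T. Laarhoven, I. Razenshteyn, E. Waingarten. Optimal hashing-based time-space trade-offs for approximate near neighbors. *SODA*, 2017.
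- A. Andoni, I. Razenshteyn. Optimal data-dependent hashing for approximate near neighbors. *STOC*, 2015.
- Anonymous. Provably fast density-based clustering in high dimensions. Manuscript, n.d.
- S. Arya, D. Mount. Approximate range searching. *Computational Geometry*, 2000.
- B. Chazelle, E. Welzl. Quasi-optimal range searching in spaces of finite VC-dimension. *Discrete & Computational Geometry*, 1989.
- T. Christiani. A framework for similarity search with space-time tradeoffs using locality-sensitive filtering. *SODA*, 2017.
- M. Ester, H.-P. Kriegel, J. Sander, X. Xu. A density-based algorithm for discovering clusters in large spatial databases with noise. *KDD*, 1996.
- A. Filtser, S. Jiang, Y. Li, A. Naredla, I. Psarros, Q. Yang, Q. Zhang. Faster approximation algorithms for $k$-center via data reduction. arXiv:2502.05888, 2025.
- M. Frank, P. Wolfe. An algorithm for quadratic programming. *Naval Research Logistics Quarterly*, 1956.
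- J. Gan, Y. Tao. On the hardness and approximation of Euclidean DBSCAN. *ACM TODS*, 2017.
- A. Goel, P. Indyk, K. Varadarajan. Reductions among high dimensional proximity problems. *SODA*, 2001.
- S. Har-Peled, N. Kumar. Down the rabbit hole: robust proximity search and density estimation in sublinear space. *FOCS*, 2012.
- J. Jang, H. Jiang. DBSCAN++: towards fast and scalable density clustering. *ICML*, 2019.
- H. Jiang. Density level set estimation on manifolds with DBSCAN. *ICML*, 2017.
- A. Kalavas, I. Psarros. Space-efficient approximate spherical range counting in high dimensions. arXiv:2603.12106, 2026.
- B. Kalyanasundaram, G. Schnitger. The probabilistic communication complexity of set intersection. *SIAM J. Discrete Math.*, 1992.
- G. Mo, S. Song, H. Ding. Towards metric DBSCAN: exact, approximate, and streaming algorithms. arXiv:2405.06899, 2024.
- C. Okkels, M. Aumüller, V. Thomsen, A. Zimek. High-dimensional density-based clustering using locality-sensitive hashing. *EDBT*, 2025.
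- A. Rahimi, B. Recht. Random features for large-scale kernel machines. *NIPS*, 2007.

## A Omitted Proofs in Section 3

### A.1 Proof of Theorem 3.1

A valid count or clustering for one factor remains valid for any larger factor, so we may assume $c_*<c\le2$. We first construct covers, then establish the geometry of regular sets, and finally analyze the two phases.

**Hashing.** We include a proof of the following lemma because we need explicit buckets and only logarithmic overhead.

**Lemma A.1.** *Fix $0\le\beta<\alpha<1$ and*

$$\kappa>1+\frac{(1-\alpha^2)(1-\beta^2)}{(\alpha-\beta)^2}=\Big(\frac{1-\alpha\beta}{\alpha-\beta}\Big)^2 .$$

*For $v\ge2$, there are random maps that assign to each unit vector a key $h(\cdot)$ and a set of keys $H(\cdot)$ such that:*

1. *if $\langle x,g\rangle\ge\alpha$, then $\Pr[h(x)\in H(g)]\ge3/8$;*
2. *if $\langle x,g\rangle\le\beta$, then $\Pr[h(x)\in H(g)]\le1/v$;*
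3. *$\mathbb E|H(g)|=O(v^{\kappa-1})$.*

*Computing $h(x)$ takes time $O(d\log v)$, and computing $H(g)$ takes time $O((d+|H(g)|)\log v)$.*

*Proof.* Choose $\alpha'\in(\beta,\alpha)$ so that the inequality for $\kappa$ still holds with $\alpha'$ in place of $\alpha$. Put $\tau=\sqrt{2\ln T}$. The maximum of $T$ standard Gaussians has mean $(1-o(1))\tau$ and variance at most 1. Fix a constant $T$ for which this mean is at least $\alpha'\tau/\alpha+2$. Let $k=O(\log v)$ be the least integer with $T^{k(\alpha'-\beta)^2/(1-\beta^2)}\ge v$.

Draw independent standard Gaussian vectors $w_{j,i}$ for $j\in[k]$ and $i\in[T]$. The *score* of a key $(i_1,\dots,i_k)\in[T]^k$ at $g$ is $\sum_j\langle w_{j,i_j},g\rangle$. Let $h(x)$ be the key with the highest score at $x$. Let $H(g)$ contain all keys whose score at $g$ is at least $k\alpha'\tau$. We list $H(g)$ by depth-first search, extending a prefix only if its best completion reaches this threshold. This gives the runtimes.

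Let $b=\langle x,g\rangle$. The score of $h(x)$ at $g$ is distributed as $\sum_j(bM_j+\sqrt{1-b^2}\,Z_j)$. Here each $M_j$ is a maximum of $T$ standard Gaussians, each $Z_j$ is a standard Gaussian, and all are independent.

For (1), Chebyshev's inequality gives $\sum_jM_j\ge k\alpha'\tau/\alpha$ with probability at least $3/4$. Independently, $\sum_jZ_j\ge0$ with probability $1/2$.

For (2), put $\lambda=(\alpha'-\beta)\tau/(1-\beta^2)\le\tau$. For $b\in[0,\beta]$, Jensen's inequality gives

$$\mathbb Ee^{\lambda bM_j}\le(\mathbb Ee^{\tau M_j})^{\lambda b/\tau}\le(Te^{\tau^2/2})^{\lambda b/\tau}=e^{\lambda b\tau}.$$

Thus the moment generating function of each summand at $\lambda$ is at most $\exp(\lambda b\tau+\lambda^2(1-b^2)/2)$, which increases with $b$. For $b<0$, bounding $M_j$ below by a single Gaussian gives $e^{\lambda^2/2}$, the bound at $b=0$. By Markov's inequality, the collision probability is at most

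$$\exp\!\big(-k\lambda(\alpha'-\beta)\tau+k\lambda^2(1-\beta^2)/2\big)=T^{-k(\alpha'-\beta)^2/(1-\beta^2)}\le1/v .$$

For (3), a fixed key has a Gaussian score of variance $k$, so it lies in $H(g)$ with probability at most $T^{-k\alpha'^2}$. Hence $\mathbb E|H(g)|\le T^{k(1-\alpha'^2)}=O(v^{\kappa-1})$. □

**Lemma A.2.** *(a) Let $\ell\le n$. Suppose that $G$ has at most $\sqrt{2\ell}$ points, all at distance in $[1/2,1]$ from $z$, and that $X$ has at most $\ell$ points, all at distance more than $3/2$ from $z$. Then there is a $(1,c)$-cover of cost $\ell$.*

*(b) Fix $0<r<r'$ and $\kappa>\big(\frac{r'^2+r^2}{r'^2-r^2}\big)^2$. Any sets $G,X$ of at most $n$ points have an $(r,r')$-cover of cost $n+|G|n^{1-1/\kappa}$.*

*Proof.* For unit vectors with $|G|\le v$, take $O(\log n)$ independent copies of Lemma A.1. In each copy, put $x$ in bucket $h(x)$ and put $g$ in all buckets of $H(g)$. This gives a cover of cost $|X|+v^\kappa$ with respect to the inner product thresholds $\alpha$ and $\beta$. We reduce both parts to this construction.

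(a) Take $z=0$ and discard points of norm more than 2, which have no neighbor in $G$. Split each set into $O(1)$ classes by norm, using intervals of length $0.01$. Treat each pair of classes separately, with representative norms $r_1\le1$ and $r_2\ge3/2$. Rescaling the points to these norms changes distances by at most $0.02$. Define

$$\alpha=\frac{r_1^2+r_2^2-1.03^2}{2r_1r_2}>0,\qquad \beta=\max\Big\{0,\frac{r_1^2+r_2^2-1.82^2}{2r_1r_2}\Big\}.$$

Pairs within distance 1 have normalized inner product above $\alpha$, so we may assume $\alpha<1$. Pairs beyond distance $c$ have normalized inner product below $\beta$.

The identity $1.03^2=(r_1-\alpha r_2)^2+r_2^2(1-\alpha^2)$ gives $1-\alpha^2\le(1.03/r_2)^2<1/2$. If $\beta=0$, it follows that $1-\alpha^2<(\alpha-\beta)^2$. If $\beta>0$, then

$$\frac{\sqrt{1-\alpha^2}}{\alpha-\beta}\le\frac{2\cdot1.03\,r_1}{1.82^2-1.03^2}<1 .$$

In both cases Lemma A.1 applies with $\kappa=2$. Take $v=\lceil\sqrt{2\ell}\,\rceil$.

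(b) Apply Fact 2.2, and set $\alpha=e^{-\lambda r^2}-\zeta$ and $\beta=e^{-\lambda r'^2}+\zeta$. As $\zeta\to0$ and then $\lambda\to0$, the ratio $(1-\alpha\beta)/(\alpha-\beta)$ tends to $(r'^2+r^2)/(r'^2-r^2)$. So Lemma A.1 applies for suitable constants $\lambda,\zeta$. Split $G$ into groups of at most $v=\lceil n^{1/\kappa}\rceil$ points, and cover each group against $X$ at cost $O(n)$. □

**Regular sets.**

**Lemma A.3.** *For every $\delta\in(0,1)$ there is $\theta>0$ with the following property. Given a nonempty $Q\subseteq B(a,s)$ with $s\le1$, we can find w.h.p., in time $\tilde O(d|Q|)$, a point $z$ and a set $S\subseteq Q\cap B(z,s)$ such that $|S|\ge\theta|Q|$ and $S$ is $\delta$-regular about $z$.*

*Proof.* Put $\nu=\delta^2/3$, and start from $S=Q$ and $z=a$. Call $y\in S$ a *pivot* if $|\langle q-z,y-z\rangle|>\nu$ for at least $\nu|S|$ points $q\in S$. Test $O(\log n)$ random points of $S$.

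Suppose we find a pivot $y$. For one of the two vectors $w=\pm(y-z)$, at least $\nu|S|/2$ points satisfy $\langle q-z,w\rangle>\nu$. Keep only those points, move $z$ to $z+\nu w$, and repeat. Since $\|w\|\le1$, the squared distance from each kept point to the center drops by at least $\nu^2$. There are therefore at most $1/\nu^2$ steps, and we may take $\theta=(\nu/2)^{1/\nu^2}$.

If we find no pivot, then w.h.p. at most a $\nu$ fraction of $S$ are pivots. The matrix $\Sigma=\mathbb E_{q\in S}(q-z)(q-z)^\top$ then satisfies

$$\|\Sigma\|_F^2=\mathbb E_{q,y\in S}\langle q-z,y-z\rangle^2\le2\nu+\nu^2\le\delta^2 .$$

Its operator norm is thus at most $\delta$, which is regularity. □

We now fix constants. Since $c>c_*$, we can choose $s_0\in(1/\sqrt2,\,0.8)$ and $\eta\in(0,0.01)$ such that

$$s_0^2+(1+s_0)^2+\eta\le c^2,\qquad 2s_0^2-\eta>1 .$$

Put $\delta=\eta^2/3200$, and let $\theta$ be given by Lemma A.3. Let $S$ be nonempty and $2\delta$-regular about $z$.

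- $S$ is *tight* if $S\subseteq B(z,s_0)$. In this case set $s=s_0$ and $R=1+s_0$.
- $S$ is *loose* if $s_0<\|q-z\|\le1$ for all $q\in S$. In this case set $s=1$ and $R=3/2$.

A point $x$ is *inner* if $\|x-z\|\le c-s$, in the *shell* if $c-s<\|x-z\|\le R$, and *outer* otherwise. An inner point is within distance $c$ of all of $S$. If $S$ is tight, an outer point is a neighbor of no point of $S$.

**Lemma A.4.** *Let $S$ be tight or loose. Every shell point lies in the annulus of at least 99% of the points of $S$. If $S$ is loose, the same holds for every point of $S$.*

*Proof.* Let $\|x-z\|\le2$. Regularity gives $\mathbb E_q(2\langle q-z,x-z\rangle)^2\le32\delta=\eta^2/100$. So at least 99% of the points $q\in S$ satisfy

$$\big|\,\|q-x\|^2-\|q-z\|^2-\|x-z\|^2\,\big|\le\eta .$$

Consider such a $q$. If $x$ is in the shell, then $\|q-x\|^2\le s^2+R^2+\eta\le c^2$. In the tight case, $\|q-x\|^2\ge(c-0.8)^2-\eta>1$. In the loose case, $\|q-x\|^2\ge\frac12+(c-1)^2-\eta>1$.

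If $S$ is loose and $x\in S$, then $1<2s_0^2-\eta\le\|q-x\|^2\le2+\eta\le c^2$. □

The next lemma limits how many essentially different neighborhoods can occur in a small ball. Put $t=\lceil2/\theta\rceil$.

**Lemma A.5.** *Let $q_1,\dots,q_t$ lie in a ball of radius $s_0$, and let $X$ be finite. Then some $i\ne j$ satisfy $|N_X(q_i)\,\triangle\,N_X(q_j)|\le\sum_{l=1}^t|A_X(q_l)|$.*

*Proof.* By Lemma A.3, these points contain a tight set $S$ with at least two elements. Suppose that $x\in X$ lies in none of the annuli $A_X(q_l)$. By Lemma A.4, $x$ is not in the shell of $S$. If $x$ is outer, it is a neighbor of no point of $S$. If $x$ is inner, it is within distance $c$, and hence within distance 1, of every point of $S$. Thus any two points of $S$ have the same neighbors outside the annuli. □

**Core point identification.**

**Lemma A.6.** *Let $S\subseteq X\subseteq P$, where $S$ is loose and $|S|=u$. Let $O$ be the set of outer points of $X$. In time $\tilde O(d|X|)$, we can compute numbers $F(q)$ such that w.h.p., for all $q\in S$,*

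$$|N_O(q)|-u/4\le F(q)\le|N_O(q)|+|A_O(q)|+u/4 .$$

*Proof.* Write $\ell=|X|$, $N(q)=N_O(q)$, $e(q)=|A_O(q)|$ and $D(q,q')=|N(q)\triangle N(q')|$.

*Step 1: sampling.* Sample $O$ at resolution $u$, with $\xi=1/(100t)$. The sample has $\tilde O(\ell/u)$ points, so we can compute all of its distances to $S$. By a union bound, Fact 2.1 holds simultaneously for all the sets $A_O(q)$, $N(q)\setminus N(q')$ and $N(q)\triangle N(q')$ with $q,q'\in S$. Let $\hat e(q)$ be the estimate of $e(q)$.

Up to scaling, the estimate of $D(q,q')$ is the squared distance between the indicator vectors of $N(q)$ and $N(q')$ on the sample. Apply a Johnson–Lindenstrauss projection to these $u$ vectors, preserving squared distances within 10%. This takes time $\tilde O(\ell)$. For any pair, we can then evaluate in time $O(\log n)$ a symmetric estimate $\hat D$ with

$$D/2-u\le\hat D\le2D+u .$$

Split $S$ into $O(\log n)$ classes according to the value $E\in\{u,2u,4u,\dots\}$ with $E\le\hat e(q)+u<2E$. Every point of the class satisfies

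$$E/1.1\le e(q)+u\le3E .$$

We treat each class separately.

*Step 2: choosing representatives.* Go through the class, adding $q$ to a set $\Gamma$ if $\hat D(q,q')>7tE$ for every $q'$ already in $\Gamma$. Since $u\le E$, distinct points of $\Gamma$ satisfy $D>3tE$. Every $q$ in the class has a *representative* $q'\in\Gamma$ with $\hat D(q,q')\le7tE$, and hence $D(q,q')\le16tE$.

We claim that each $x\in O$ is a neighbor of fewer than $t$ points of $\Gamma$. Those points lie in $B(z,1)\cap B(x,1)$. As $\|x-z\|>3/2$, this intersection lies in the ball of radius $\sqrt{1-9/16}<s_0$ about $(x+z)/2$. If there were $t$ such points, Lemma A.5 would give two of them with $D\le3tE$, a contradiction.

It follows that $\sum_{q'\in\Gamma}|N(q')|\le t\ell$. By the separation of $\Gamma$, at most one term of this sum is at most $3tE/2$. Therefore

$$|\Gamma|\le1+\ell/E,\qquad\text{and so}\qquad|\Gamma|^2\le u|\Gamma|\le2\ell .$$

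In particular, this step evaluates $\hat D$ at most $2\ell$ times.

*Step 3: exact counts for representatives.* Build the cover of Lemma A.2(a) for $\Gamma$ and $O$. Test every pair that shares a bucket, discarding repeats. This gives $|N(q')|$ exactly for all $q'\in\Gamma$. Since $E\le1.1\ell$, the number of pairs within distance $c$ is at most $t\ell+3E|\Gamma|=O(\ell)$. The step thus takes time $\tilde O(d\ell)$.

*Step 4: the other points.* If $q'$ represents $q$, then

$$|N(q)|=|N(q')|+|N(q)\setminus N(q')|-|N(q')\setminus N(q)| .$$

Define $F(q)$ by replacing the last two terms with their sample estimates and adding $\hat e(q)/2$. This takes time $\tilde O(\ell/u)$ per point. The difference between $F(q)$ and $|N(q)|+e(q)/2$ is at most

$$\xi(16tE+2u)+\tfrac12\xi(e(q)+u)\le21t\xi\,(e(q)+u)\le(e(q)+u)/4 ,$$

which gives both inequalities. □

**Lemma A.7.** *Let $Q\subseteq X\subseteq P$, with $Q$ contained in a given unit ball. W.h.p., Algorithm 2 computes a valid count in $X$ for every $q\in Q$, in time $\tilde O(d|X|)$.*

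*Proof.* In each round, apply Lemma A.3 to the remaining points of $Q$. Split the resulting set according to whether $\|q-z\|\le s_0$, and let $S$ be the larger part. Then $S$ is $2\delta$-regular, is tight or loose, and contains at least a $\theta/2$ fraction of the remaining points.

By Lemma A.4 and Markov's inequality, at least 90% of the points $q\in S$ satisfy $|A_W(q)|\ge0.9|W|$. W.h.p., line 5 accepts all of these and accepts only points with $|A_W(q)|\ge|W|/2$. So there are $O(\log n)$ rounds, each taking time $\tilde O(d|X|)$.

For an accepted point $q$, the count $|I|$ is valid in $I$ and the count $|W|/2$ is valid in $W$. If $S$ is tight, then 0 is valid in $O$, and we are done.

Suppose that $S$ is loose and $|S|=u$. Lemma A.4 gives $|N_S(q)|\le0.01u$ and $|A_S(q)|\ge0.99u$. By Lemma A.6,

$$|N_O(q)|+u/4\le u/2+F(q)\le|N_O(q)|+|A_O(q)|+3u/4 .$$

Hence $u/2+F(q)$ is valid in $S\cup O$. □

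**Cluster formation.**

**Lemma A.8.** *Let $Q\subseteq B(a,1)$ and $Q'\subseteq B(a',1)$. There is a test, running in time $O(d(|Q|+|Q'|))$, that finds a pair in $Q\times Q'$ within distance $c$ whenever some pair is within distance 1.*

*Proof.* For $p\in Q$ and $p'\in Q'$, write $w=p-a$ and $w'=p'-a'$. Then

$$\|p-p'\|^2=f(p)+f'(p')-2\langle w,w'\rangle,$$

where $f(p)=\|p-a'\|^2$ and $f'(p')=\|p'-a\|^2-\|a-a'\|^2$. Draw $p$ and $p'$ independently from distributions on $Q$ and $Q'$, and define

$$\Phi=\mathbb Ef+\mathbb Ef'+\tfrac12\|\mathbb Ew-\mathbb Ew'\|^2=\mathbb E\|p-p'\|^2+\tfrac12\|\mathbb Ew+\mathbb Ew'\|^2 .$$

The first expression shows that $\Phi$ is convex in the pair of distributions. The second shows that $\min\Phi\le1+2=3$ if some pair is within distance 1.

We minimize $\Phi$ by the method of Frank & Wolfe (1956), starting from point masses. In step $k=0,1,\dots$, move a fraction $\gamma_k=2/(k+2)$ of the way to the pair of point masses that minimizes the linearization of $\Phi$. One scan of each set finds this pair.

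The vector $\mathbb Ew-\mathbb Ew'$ ranges over a set of diameter at most 4. So the optimality gap obeys $g_{k+1}\le(1-\gamma_k)g_k+8\gamma_k^2$, and induction gives $g_k\le32/(k+2)$ for $k\ge1$. Since $c^2>3$, after $O(1)$ steps we have $\mathbb E\|p-p'\|^2\le\Phi\le c^2$. It remains to check the $O(1)$ pairs in the two supports. □

*Proof of Theorem 3.1.* W.h.p. there are $\tilde O(n/m)$ anchors, and every 1-core point has an anchor within distance 1. By Lemma A.7, every 1-core point is marked and every marked point is $c$-core.

Each output cluster is connected through pairs of marked points within distance $c$, so the output refines $\mathcal D_c$. Two 1-core points within distance 1 lie either in the same star or in stars that are merged, by Lemma A.8. So $\mathcal D_1$ refines the output.

Forming the groups and counting take time $\tilde O(dn)$ per anchor. Among any three points of a unit ball, two are within distance $\sqrt3<c$, so each group has at most two stars. The stars are disjoint, so all merge tests together take time $O(dn|\Lambda|)$. The total is $\tilde O(dn^2/m)$. □

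### A.2 Proofs of Theorem 3.2 and Corollary 3.1

*Proof of Theorem 3.2.* We use Lemma A.2(b) with $2<r<r'<\sqrt{c^2-1}$. As $r$ and $r'$ approach these endpoints, the infimum of the admissible values of $1-1/\kappa$ tends to

$$1-\Big(\frac{c^2-5}{c^2+3}\Big)^2=\frac{16(c^2-1)}{(c^2+3)^2}.$$

So we can fix $r,r',\kappa$ with $1-1/\kappa\le\sigma$. Any set of $\tilde O(n/m)$ points, at most $n$ in number, then has an $(r,r')$-cover against $P$ of cost $L=n+n^{1+\sigma}/m$.

To *collect with cap $M$*, a point on either side of a cover scans its buckets and lists distinct points of the other side within distance $r'$, stopping once it has $M$. W.h.p., each list is either *full* or contains every point of the other side within distance $r$. Collecting for $k$ points takes time $\tilde O(d(L+kM))$. Each use below has a fresh cover.

*Step 1: forming groups.* Sample anchors $\Lambda$ at resolution $m$, with rate $\pi$. Each $p\in P$ collects anchors with cap $\lceil2\pi m\rceil=O(\log n)$. If its list is full, then $p$ is $c$-core by Fact 2.1, and we mark it. Otherwise, we assign $p$ to an anchor within distance 1, if there is one. W.h.p. every 1-core point has such an anchor, so it is marked or assigned.

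*Step 2: deciding the assigned points.* We proceed in rounds. Put $\omega=1-(1+r'^2)/c^2>0$ and $M=\lceil8m/\omega\rceil$. For each group, let $Q$ be its undecided points and let $g$ be their centroid, so that $\mathbb E_{q\in Q}\|q-g\|^2\le1$. Using one cover for all the centroids, each $g$ collects a list $Y\subseteq P$ with cap $M$.

- Suppose that $Y$ is full. The mean squared distance over $Q\times Y$ is $\mathbb E\|q-g\|^2+\mathbb E\|y-g\|^2\le1+r'^2$. By Markov's inequality, at least an $\omega$ fraction of these pairs are within distance $c$. So at least an $\omega/2$ fraction of $Q$ has at least $\omega M/2\ge4m$ points of $Y$ within distance $c$. Using $O(\log n)$ samples from $Y$, we w.h.p. mark all of these points while marking only $c$-core points. The marked points are now decided.
- Suppose that $Y$ is not full, so that it contains $P\cap B(g,r)$. Put $Q'=Q\cap B(g,r-1)$. By Markov's inequality, $|Q'|\ge(1-(r-1)^{-2})|Q|$. The list $Y$ contains $Q'$ and all of its neighbors, so a valid count in $Y$ is valid in $P$. Run Count$(Q',Y)$, which takes time $\tilde O(dm)$ by Lemma A.7, and mark the points whose count is at least $m$. All of $Q'$ is now decided.

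Each round decides a constant fraction of every group and takes time $\tilde O(dL)$. After $O(\log n)$ rounds, every 1-core point is marked and every marked point is $c$-core.

*Step 3: forming clusters.* Each anchor collects points of $P$ with cap $m$. Let $\Lambda'$ be the set of anchors with full lists. These anchors are $c$-core, so we mark them too. Since $r>2$, every 2-core anchor lies in $\Lambda'$.

Build a cover between $\Lambda'$ and the marked points. Join two points if they lie on opposite sides of a common bucket and are within distance $r'$. We output the components of this graph. As in LSH-DBSCAN, we find them by breadth-first search, deleting a point from its buckets when it is first reached. Each distance test either reaches a new point or involves a pair beyond distance $r'$. The search therefore takes time $\tilde O(dL)$.

All edges join $c$-core points within distance $c$, so the output refines $\mathcal D_c$. Now let $p$ and $p'$ be 1-core points within distance 1, and let $a$ be an anchor within distance 1 of $p$. Then $a$ is 2-core and is within distance 2 of both points. So $a\in\Lambda'$, and it is joined to both. Hence $\mathcal D_1$ refines the output. □

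*Proof of Corollary 3.1.* We use the reduction of Anonymous (n.d.). We may assume $\log\Delta\le n$, since otherwise the exact quadratic algorithm meets the bound. Choose $c'<c$ that still satisfies the hypothesis of the relevant theorem.

Compute $c'$-approximate clusterings $\mathcal B_i$ at the $O(\log\Delta)$ radii $\varepsilon_i=\varepsilon_0(c'/c)^i$, starting above $c$ times the diameter and ending below the smallest nonzero distance. Let $\mathcal C_i$ be the common refinement of $\mathcal B_0,\dots,\mathcal B_i$, in which a point is noise if it is noise in any of them.

The $\mathcal C_i$ form a chain. Since $\mathcal D_{\varepsilon_i/c'}$ refines every $\mathcal B_j$ with $j\le i$, we have $\mathcal D_{\varepsilon_i/c'}\preceq\mathcal C_i\preceq\mathcal D_{\varepsilon_i}$. So $\mathcal C_i$ is $c$-approximate for all $\varepsilon\in[\varepsilon_i,(c/c')\varepsilon_i]$. The first and last clusterings serve all larger and smaller radii. □

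### A.3 Proof of Theorem 3.3

**Lemma A.9.** *For every $c<c_*$ there are constants $r_1,r_2,\zeta>0$ with the following property. Let $U$ and $V$ be sets of unit vectors with $|U|\le m-1$ and $|V|\le n-m+1$, and suppose that all inner products within $U$ are at least $-\zeta$. Form a dataset from $r_1U$, padded to $m-1$ points with copies of the origin, and $r_2V$, padded to $n-m+1$ points with distant points. In every $c$-approximate clustering:*

- *if $\langle u,v\rangle\ge1-\zeta$ for some $(u,v)\in U\times V$, then $r_1u$ is not noise;*
- *if $\langle u,v\rangle\le\zeta$ for all $(u,v)\in U\times V$, then all of $r_1U$ is noise.*

*Proof.* Since $c<c_*$, we can choose $r_1<1/\sqrt2$ and $r_2\in(r_1,1+r_1)$ with $r_1^2+r_2^2>c^2$. For small enough $\zeta$,

$$2r_1^2(1+\zeta)<1,\qquad(r_2-r_1)^2+2r_1r_2\zeta<1,\qquad r_1^2+r_2^2-2r_1r_2\zeta>c^2 .$$

By the first inequality, every point of $r_1U$ is within distance 1 of the first $m-1$ points. In the first case of the lemma, the second inequality gives $r_1u$ one more neighbor, so it is 1-core. In the second case, the third inequality leaves each point of $r_1U$ with exactly $m-1$ points within distance $c$, so none is $c$-core. □

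The inequalities are strict, so the construction tolerates rounding, and repeated points can be perturbed to be distinct.

*Proof of Theorem 3.3.* (a) Take $\zeta$ from Lemma A.9, and choose $K$ with $e^{-\zeta K^2/2}\le\zeta/2$. Map a $K$-BCP instance to unit vectors $U,V$ by Fact 2.2, with $\lambda=\zeta/2$ and error $\zeta/2$. All inner products are at least $-\zeta$. Pairs within distance 1 have inner product at least $1-\zeta$, and pairs beyond distance $K$ have inner product at most $\zeta$. Lemma A.9, with $m=N+1$ and $n=2m$, now decides the instance with one DBSCAN call in dimension $O(\log n)$.

(b) Given a $c$-BCP instance, choose $n=N^{1+o(1)}$ with $n\ge2Nm(n)$. Repeat every point $m$ times, which makes it 1-core, and pad with distant points. If the two sets are within distance 1, some cluster meets both. If they are more than $c$ apart, no cluster does. □

### A.4 Proof of Theorem 3.4

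*Lower bounds.* Deciding whether Alice's set $J\subseteq[k]$ meets Bob's set $J'\subseteq[k]$ requires $\Omega(k)$ bits of randomized communication (Kalyanasundaram & Schnitger, 1992). The players can simulate a $p$-pass algorithm by exchanging its memory $O(p)$ times, and Alice learns the labels of her own points. For any constant $\zeta>0$ and $k\le n$, normalized random sign vectors give unit vectors $e_1,\dots,e_k\in\mathbb R^{O(\log n)}$ with $|\langle e_i,e_j\rangle|\le\zeta$ for $i\ne j$.

For $c<c_*$, take $k=m-1$ and apply Lemma A.9 to $U=\{e_i:i\in J\}$ and $V=\{e_j:j\in J'\}$. This proves (a).

For $c<\sqrt5$, take $k=\lfloor\sqrt n/2\rfloor$, and choose $r<1$ and $\zeta$ with $r^2(5-4\zeta)>c^2$. Alice contributes $m-k-1$ copies of the origin and the points $re_i$ for $i\in J$. Bob contributes $k+1$ copies of $2re_j$ for each $j\in J'$. They pad with distant points to $m-1$ and $n-m+1$ points, respectively.

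If $i\in J\cap J'$, then $re_i$ has at least $m$ neighbors, so it is not noise. If the sets are disjoint, then all of Bob's points are more than $c$ from every $re_i$ with $i\in J$, so all of these are noise. This proves the lower bound in (b).

*Upper bounds.* We simulate Algorithm 1, handling the $O(\log n)$ groups in parallel. We store enough to recompute, from any streamed point, its status in each completed round and its count. Runtime is not restricted here, so we omit the hashing and the Johnson–Lindenstrauss projection.

A round of Algorithm 2 takes $O(1)$ passes. Lemma A.3 needs only sampling and counting, and both $z$ and membership in $S$ are determined by $O(1)$ stored pivots and bits. We also store $|S|$, $|I|$, $|W|$ and the sample of $W$.

For a loose set with $|S|\le\sqrt n$, we store $S$ and count $F(q)=|N_O(q)|$ exactly in one pass. For $|S|>\sqrt n$, the sample and the sets $\Gamma$ of Lemma A.6 have $\tilde O(\sqrt n)$ points in total. One pass draws the sample, one builds the sets $\Gamma$, and one counts their neighbors exactly. These data determine $F(q)$ for every $q\in S$.

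Choosing the hubs and running all the tests of Lemma A.8 take $O(1)$ further passes and $\tilde O(1)$ words. A final pass outputs the labels. This proves (b).

For $c>\sqrt5$, choose $\eta<\min\{c^2-5,\,0.01\}$ and treat every regular set as tight, with $s=1$ and $R=2$. The shell statement of Lemma A.4 still holds, because $1+4+\eta\le c^2$ and $(c-1)^2-\eta>1$. Lemma A.6 is then never needed, so each round stores $\tilde O(1)$ words. This proves (c). □
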